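# Matrix Scaling via Inverse-Coverage Sampling: Limit Law and Size-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

BALANS (Ravi et al., 2026) corrects batch effects in Cell Painting data using a few rows of an $n\times n$ affinity matrix $A$. It draws each point with probability inversely proportional to the affinity that the point has received from earlier draws. We ask which distribution this rule samples from. The answer is the probability vector $\pi$ for which $\operatorname{diag}(\pi)A\operatorname{diag}(\pi)$ has equal column sums. For symmetric $A$, this is the Sinkhorn scaling.

We prove that the first $m$ draws can be coupled with independent draws from $\pi$ so that the expected fraction of disagreements is at most $Cm^{-1/(65K)}$. Here $K$ is an effective number of clusters and $C$ is absolute. The bound holds for asymmetric and sparse matrices, and depends on $A$ only through $K$. For positive semidefinite $A$ it improves to $47\sqrt{K/m}$. The second rate and the order $1/K$ of the first exponent are both optimal for this sampler. As a consequence, $O(K/\varepsilon^2)$ adaptively chosen rows estimate $\pi$ to total variation error $\varepsilon$ for a positive semidefinite kernel, whereas every non-adaptive method needs $\Omega(K^2/\varepsilon^2)$.

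## 1. Introduction

Affinity-based methods smooth each data point over its neighbors. On large datasets only a few rows of the affinity matrix can be computed, and the corresponding points are called landmarks. Ravi et al. (2026) choose landmarks with a simple adaptive rule. The *coverage* of a point is its total affinity from previous landmarks, and the next landmark is drawn with probability proportional to inverse coverage. Coverage is reset after each block of $J$ draws.

**The landmark distribution affects the output:** The implemented BALANS smoother omits the Nyström pseudoinverse and adds up the contributions of its landmarks. A region that is sampled twice as often therefore receives twice the weight. The existing analysis counts how many draws are needed to visit every cluster. It assumes a symmetric block model, a block length equal to the number of clusters and, in its appendix, mean noise of order $1/n$. It does not identify the landmark distribution of a general affinity matrix.

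**The sampler solves a scaling problem:** If the landmark frequencies settle at $\pi$, coverage becomes proportional to $A^\top\pi$. Consistency then requires $\pi_i\propto 1/(A^\top\pi)_i$. For symmetric $A$, this equation defines the doubly stochastic normalization, which is known to correct heteroskedastic noise in Gaussian kernels (Landa et al., 2020).

**Size-free rates:** The difficulty is to prove convergence when $m\ll n$, so that most points have never been drawn. We do so for every affinity matrix, including the asymmetric batch-dependent kernel of BALANS. The worst-case block length needed for small error $\varepsilon$ is

$$
\varepsilon^{-\Theta(K)}\ \text{ for general affinities},\qquad \Theta(K/\varepsilon^2)\ \text{ for positive semidefinite (PSD) affinities}.
$$

The main idea is that oversampled points cover one another, which limits how strongly errors elsewhere can attract further samples to them. This effect becomes a contraction once errors are raised to a power of order $K$.

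**Related Works:** Existence of the scaling is due to Brualdi, Parter and Schneider (1966). Altschuler et al. (2018) and Mensch and Peyré (2020) approximate Sinkhorn scalings from samples, with guarantees that depend on a positive lower bound for the kernel. Self-repellent samplers (Doshi et al., 2023; McNulty and Raban, 2026) penalize a state according to its own visit count. Appendix B gives further context.

**Comparison to negatively reinforced urns:** The closest probabilistic work we know is Kaur (2018), where a color is drawn with a decreasing weight of its proportion. That work assumes bounded weights and a replacement matrix with equal row sums. Its convergence theorems require either a contractive mean-field map or a doubly stochastic matrix, and its rates are asymptotic for a fixed number of colors. Here the weight $1/y$ is unbounded and the row sums are arbitrary. No contraction is assumed, and the bounds hold at every finite time, uniformly in $n$.

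## 2. Key Concepts

An *affinity matrix* is any $A\in[0,1]^{n\times n}$ with positive diagonal. The batch-dependent kernel $A_{ij}=\exp(-d_{ij}^2/\sigma_{ij}^2)$ is one, and it remains one when each row keeps only its largest entries. Write $B=A^\top$.

### 2.1 Inverse-Coverage Sampling

Let $I_1,I_2,\dots$ be the landmarks within one block. Their count vector and coverage vector are

$$
N_t=\sum_{s\le t}e_{I_s},\qquad y_t=BN_t .
$$

Given the past $\mathcal F_t$, the landmark $I_{t+1}$ has law $q_t$. If $y_t$ has zero entries, $q_t$ is uniform on them. Otherwise $q_t(i)\propto1/y_t(i)$. This is the rule of Ravi et al., and it allows repeated draws.

### 2.2 The Scaling Distribution and the Effective Number of Clusters

For a nonnegative matrix $B$ with positive diagonal, there is a positive diagonal matrix $D$ such that $DBD$ is row stochastic (Brualdi et al., 1966). Normalizing the diagonal of $D$ gives the following vector.

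**Definition 2.1 (Scaling distribution).** The scaling distribution of $A$ is the positive probability vector $\pi$ for which $\pi_i(B\pi)_i$ does not depend on $i$.

Our proofs apply to any such vector, so uniqueness follows from Theorem 2.3.

**Definition 2.2 (Effective number of clusters).**

$$
K=K(A)=\sup_{x\ge0}\ \sum_{i:\,x_i>0}\frac{x_i}{(Bx)_i}.
$$

We have $1\le K\le\sum_i1/A_{ii}$, and increasing an entry of $A$ cannot increase $K$. A block-diagonal matrix $A_0$ with constant blocks $p_j$ has $K=\sum_j1/p_j$, whatever the block sizes. Hence $K\le\sum_j1/p_j$ for every affinity matrix $A_0+E$ with $E\ge0$. By Cauchy–Schwarz,

$$
\|x\|_1^2\le K\,x^\top Ax\qquad\text{for all }x\ge0. \tag{1}
$$

### 2.3 Theoretical Results

We measure error in total variation, through

$$
\Delta_m=\frac1m\sum_{t=0}^{m-1}\mathbb E\,\mathrm{TV}(q_t,\pi).
$$

A maximal coupling at each step produces independent draws from $\pi$ that disagree with $I_1,\dots,I_m$ in an expected fraction $\Delta_m$ of positions. With resets, the blocks are independent and identically distributed. The long-run landmark frequency is then $\mathbb EN_J/J$, which lies within $\Delta_J$ of $\pi$.

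**Theorem 2.3 (Limit Law for Every Affinity Matrix).** There is an absolute constant $C$ such that, for every affinity matrix and every $m\ge1$,

$$
\Delta_m\le C\,m^{-1/(65K)} .
$$

Without resets, $N_m/m\to\pi$ almost surely.

**Theorem 2.4 (Fast Rate for PSD Affinities).** If $A$ is also symmetric and PSD, then

$$
\Delta_m\le47\sqrt{K/m}.
$$

The gap between these two bounds is a property of the sampler. It is visible even in the long-run frequencies, and symmetry alone does not close it.

**Theorem 2.5 (Sharpness).** Let $k\ge2$ be an integer.

- **(a)** There is an affinity matrix with $K\le k$ such that $\Delta_m\ge\mathrm{TV}(\mathbb EN_m/m,\pi)\ge\frac16m^{-4/(k+2)}$ for all $m\ge1$.
- **(b)** There is a symmetric affinity matrix with $K=k$ such that $\Delta_m\ge\frac1{12}m^{-2/(k+1)}$ for all $m\ge2$.
- **(c)** The $k\times k$ identity matrix has $K=k$ and $\Delta_m\ge\frac1{240}\sqrt{k/m}$ for all $m\ge k$.

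All proofs are in Appendix A.

## 3. The Scaling Algorithm

Averaging the sampling probabilities turns the sampler into a scaling method. It needs no step size, no matrix inverse and no stored rows.

> **Algorithm 1: Scaling by inverse coverage**
>
> **Input:** row access to $A$ and a budget $m$.
>
> 1. Set $y\leftarrow0$ and $\widehat\pi\leftarrow0$.
> 2. Repeat $m$ times: form $q$ from $y$ as in Section 2.1, add $q/m$ to $\widehat\pi$, draw $i\sim q$, and add row $i$ of $A$ to $y$.
> 3. Return $\widehat\pi$.

Call a method *non-adaptive* if it selects its rows, possibly at random, before seeing any entry.

**Theorem 3.1 (Complexity and the Gain from Adaptivity).**

- **(a)** Algorithm 1 uses $m$ rows, $O(nm)$ further operations and $O(n)$ memory, and $\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le\Delta_m$. For PSD affinities, $O(K/\varepsilon^2)$ rows give expected error at most $\varepsilon$.
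- **(b)** Let $k\ge1$ be an integer and $0<\varepsilon\le1/200$. For some $n$, every non-adaptive method with expected error at most $\varepsilon$ on all $n\times n$ PSD affinity matrices with $K\le2k+1$ needs more than $(k/(200\varepsilon))^2$ rows.

## 4. Examples

**A square-root law:** Take the block model with cluster sizes $n_j$ and a constant noise level, $A=A_0+\rho\mathbf 1\mathbf 1^\top$. By Definition 2.1, the mass $u_j$ that $\pi$ gives to cluster $j$ satisfies

$$
u_j(p_ju_j+\rho)=c\,n_j/n,\qquad c=\pi^\top A\pi\le1 .
$$

Without noise, $u_j\propto\sqrt{n_j/p_j}$. With noise, no cluster is oversampled by more than a factor $1/\rho$.

**The block length changes the target:** Consider two clusters with equal affinity $p_1=p_2$, one of which holds 1% of the points. Its long-run share of the landmarks is as follows.

| Sampling rule | Noise $\rho/p_1$ | Share of the rare cluster |
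|---|---|---|
| Uniform ($J=1$) | any | 1% |
| $J=2$ | 0 | 50% |
| $J\to\infty$ | 0 | 9.1% |
| $J\to\infty$ | 0.1 | 6.1% |
| $J\to\infty$ | 1 | 1.9% |

The equal representation obtained when $J$ matches the number of clusters therefore does not persist in long blocks.

## 5. Concluding Remarks

Inverse-coverage sampling draws from the scaling distribution of the affinity matrix, at a rate controlled by $K$ alone. The worst-case block length is exponential in $K$ in general and linear in $K$ for PSD kernels. The best constant in the exponent of Theorem 2.3 remains open. Our constants are too large to give numerical guarantees at the BALANS default $J=50$, and we do not analyze its stopping rule or its biological performance.

## Appendix A. Proof of Theorems

Put $h=B\pi$ and $c=\pi^\top h$. Then $0<h_i\le1$ and $\pi_ih_i=c/n$, and (1) gives $c\ge1/K$. When $y_t>0$,

$$
q_t(i)=a_t\frac{\pi_ih_i}{y_t(i)},\qquad a_t=\Big(\sum_j\frac{\pi_jh_j}{y_t(j)}\Big)^{-1}\le\frac tc\le Kt. \tag{2}
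$$

When $y_t$ has a zero entry, set $a_t=0$. The formula for $q_t(i)$ then still holds wherever $y_t(i)>0$.

For $u,v\ge0$, let $\delta(u,v)=|u-v|/\max(u,v)$, with $\delta(0,0)=0$. Both upper bounds use the following lemma.

**Lemma A.1 (From coverage to the sampling law).** Let $\ell>0$ and $Z=\ell h$. Put $U=\{i:y_t(i)<Z_i/2\}$, $\delta_i=\delta(y_t(i),Z_i)$ and $\bar\delta=\sum_i\pi_i\delta_i$. Then

$$
\mathrm{TV}(q_t,\pi)\le q_t(U)+4\bar\delta .
$$

*Proof.* If $y_t$ has a zero entry, then $q_t(U)=1$. So assume $y_t>0$ and $\bar\delta\le1/4$. Write $q_t(i)=\beta\pi_iZ_i/y_t(i)$. Since $Z_i/y_t(i)\ge1-\delta_i$, we have $\beta\le1/(1-\bar\delta)$. Outside $U$, we have $Z_i/y_t(i)\le1+2\delta_i$. Hence

$$
\sum_i(q_t(i)-\pi_i)_+\le q_t(U)+\sum_i\pi_i\Big(\frac{1+2\delta_i}{1-\bar\delta}-1\Big)=q_t(U)+\frac{3\bar\delta}{1-\bar\delta}.\qquad\square
$$

### A.1 Proof of Theorem 2.3

Throughout, $C$ denotes absolute constants. We first bound the number of draws made at poorly covered points.

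**Lemma A.2 (Few poorly covered landmarks).** Let $\Gamma=9K^28^K$. For every landmark sequence and every $\theta\ge1$, at most $\Gamma\theta$ times $t$ satisfy $y_t(I_{t+1})\le\theta$.

*Proof.* Let $j_1,\dots,j_L$ be these landmarks in order, so that $\sum_{k<l}A_{j_kj_l}\le L\theta$. Put $r=\lfloor2K\rfloor+1\le3K$, and suppose that $L>r^22^r\theta$.

Restricted to a uniformly random set of $r$ positions, this sum has expectation at most $L\theta(r/L)^2<2^{-r}$. Fix a set on which it is below $2^{-r}$, and relabel that subsequence as $j_1,\dots,j_r$. For $x=\sum_k2^{-k}e_{j_k}$,

$$
(Bx)_{j_l}\le2^{-r}+\sum_{k=l}^r2^{-k}=2^{1-l}.
$$

Definition 2.2 now gives $K\ge r/2$, a contradiction. $\square$

**The potential.** Let $p=\lceil12K\rceil\le13K$, and define

$$
\phi(u,v)=\max(u,v)\,\delta(u,v)^p,\qquad\Phi(x,z)=\sum_i\phi(x_i,z_i).
$$

The function $\phi$ is symmetric, and it is continuously differentiable away from the origin. For $u\ge v$ and $\alpha=1-v/u$,

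$$
\partial_1\phi=\alpha^p+p\alpha^{p-1}(1-\alpha)\in[0,1],\qquad\partial_2\phi=-p\alpha^{p-1}\in[-p,0]. \tag{3}
$$

Also, $\phi(u,v)=u(1-v/u)_+^p+v(1-u/v)_+^p$ is a sum of perspectives of a convex function. It is thus convex and homogeneous of degree one, so it is subadditive. Therefore

$$
\phi(f^\top x,f^\top z)\le\Phi(x,z)\qquad\text{for all }f\in[0,1]^n. \tag{4}
$$

In the next two lemmas, $X=Bx$, $Z=Bz$ and $\Phi=\Phi(x,z)$.

**Lemma A.3 (Oversampled points cover one another).** For $x,z\ge0$,

$$
\sum_{i:\ x_i>z_i,\ X_i<Z_i}x_i\Big(1-\frac{X_i}{Z_i}\Big)^p\le\frac Kp\,\Phi .
$$

*Proof.* Let $S=\{j:x_j>z_j\}$ and $g=B(x\mathbf 1_S)$. Fix an index $i$ in the sum, so that $0<g_i\le X_i$. Take $f_j=B_{ij}\mathbf 1\{j\notin S\}$. Then $f^\top x=X_i-g_i$ and $f^\top z\ge Z_i-g_i$. Since $\phi$ increases in its larger argument, (4) gives

$$
\Phi\ge\frac{(Z_i-X_i)^p}{(Z_i-g_i)^{p-1}}.
$$

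The binomial theorem gives $Z_i^p\ge pg_i(Z_i-g_i)^{p-1}$. Hence $(1-X_i/Z_i)^p\le\Phi/(pg_i)$. Finally, $\sum_{i\in S}x_i/g_i\le K$ by Definition 2.2 applied to $x\mathbf 1_S$. $\square$

**Lemma A.4 (Drift with inexact coverage).** Let $x\ge0$, $z>0$, $y>0$ and $\eta>0$, and set

$$
D_i=z_i\Big(\frac{Z_i}{y_i}\,\partial_1\phi(x_i,z_i)+\partial_2\phi(x_i,z_i)\Big).
$$

Suppose that every $i$ in a set $G$ satisfies $|y_i-X_i|\le\eta$, and also $y_i\ge\eta$ if $x_i>z_i$. Then

$$
\sum_{i\in G}D_i\le\frac{6K}p\Phi+7K\eta .
$$

*Proof.* For $\alpha\ge0$ and real $b$, convexity gives

$$
T(\alpha,b):=\alpha^p+p\alpha^{p-1}(b-\alpha)\le b_+^p .
$$

We also use $pu(1-u)^{p-1}\le1$ for $u\in[0,1]$. Indices with $x_i=z_i$ have $D_i=0$.

*Indices with $x_i<z_i$.* Put $\alpha=1-x_i/z_i$ and $b=1-Z_i/y_i$. By (3), $D_i=z_iT(\alpha,b)\le z_ib_+^p$. The map $v\mapsto(1-Z_i/v)_+^p$ is $1/Z_i$-Lipschitz, so

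$$
D_i\le z_i(1-Z_i/X_i)_+^p+\eta z_i/Z_i,
$$

where the first term is zero if $X_i\le Z_i$. Apply Lemma A.3 with $x$ and $z$ exchanged. These indices contribute at most $K\Phi/p+K\eta$.

*Indices with $x_i>z_i$.* Put $\alpha=1-z_i/x_i$ and $b=1-y_i/Z_i$. By (3),

$$
D_i=x_i\,\frac{1-\alpha}{1-b}\,T(\alpha,b).
$$

If $b\le\alpha$, this is at most $x_ib_+^p$. If $d=b-\alpha>0$, the fraction equals $1+dZ_i/y_i$, and the binomial theorem gives

$$
d\,T(\alpha,b)=\alpha^pd+p\alpha^{p-1}d^2\le\frac2{p+1}(\alpha+d)^{p+1}\le\frac2pb^p .
$$

In both cases, writing $F(v)=(1-v/Z_i)_+^p$,

$$
D_i\le x_iF(y_i)\Big(1+\frac{2Z_i}{py_i}\Big).
$$

The function $F$ is convex and $|F'(y_i)|\le\min(1/y_i,\,p/Z_i)$. Also, $Z_iF(X_i)\le\Phi$ by (4). Thus

$$
F(y_i)\le F(X_i)+\eta/y_i,\qquad Z_iF(y_i)\le\Phi+p\eta .
$$

Since $X_i\le y_i+\eta\le2y_i$, we obtain

$$
D_i\le x_iF(X_i)+\frac{x_i}{X_i}\Big(\frac{4\Phi}p+6\eta\Big).
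$$

By Lemma A.3 and Definition 2.2, these indices contribute at most $5K\Phi/p+6K\eta$. $\square$

**Interpolating the process.** Fix $m\ge2$. For an integer $0\le t<m$ and $\tau\in[t,t+1]$, define

$$
x(\tau)=\sum_{s<t}q_s+(\tau-t)q_t,\qquad
\ell(\tau)^2=Km+2\sum_{s<t}a_s+2(\tau-t)a_t .
$$

Let $z=\ell\pi$ and $\Psi(\tau)=\Phi(x(\tau),z(\tau))$. By (2), we have $Km\le\ell^2\le Km^2$ and $0\le\dot\ell=a_t/\ell\le Km$. When $y_t>0$, (2) also gives

$$
\dot x_i=\frac{\dot\ell}{\ell}\,\frac{z_iZ_i}{y_t(i)},\qquad\dot z_i=\frac{\dot\ell}{\ell}\,z_i .
$$

Coordinate $i$ therefore contributes exactly $(\dot\ell/\ell)D_i$ to $\dot\Psi$.

**Noise bounds.** Set $\eta=1+\sqrt{m\ln m}$ and

$$
O_t=\{i:|y_t(i)-(Bx(t))_i|>\eta-1\}.
$$

For each $i$, the difference $y_t(i)-(Bx(t))_i$ is a martingale whose increments have conditional range at most one. The Azuma–Hoeffding inequality gives $\mathbb E\,\pi(O_t)\le2/m^2$. Averaging against $\pi$ avoids a union bound over the $n$ points.

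We claim that on $(t,t+1)$,

$$
\dot\Psi\le\frac{\dot\ell}{\ell}\Big(\frac\Psi2+7K\eta\Big)+R_t,\qquad
R_t=q_t\{i:y_t(i)<\eta\}+2Km\,\pi(O_t). \tag{5}
$$

If $y_t$ has a zero entry, then $\dot\ell=0$ and $\dot\Psi\le1\le R_t$ by (3). Otherwise, split the indices into three groups.

1. An index in $O_t$ contributes at most $q_t(i)+\dot\ell\pi_i$ by (3). If $y_t(i)\ge\eta$, then $q_t(i)\le Km\pi_i$ by (2).
2. An index outside $O_t$ with $x_i>z_i$ and $y_t(i)<\eta$ contributes at most $q_t(i)$.
3. The remaining indices satisfy the hypotheses of Lemma A.4, because $(Bx)_i$ changes by at most one on the interval.

Since $6K/p\le1/2$, this proves (5).

By (5), the derivative of $(\Psi+14K\eta)/\sqrt\ell$ is at most $R_t/\sqrt{\ell(0)}$. Using $\Psi(0)=\sqrt{Km}$, we get

$$
\sup_{\tau\le m}\Psi(\tau)\le m^{1/4}\Big(\sqrt{Km}+14K\eta+\sum_{t<m}R_t\Big).
$$

Lemma A.2 and the noise bound give $\mathbb E\sum_tR_t\le\Gamma\eta+4K$. Hence $M:=\sup_\tau\Psi(\tau)+p\eta$ satisfies

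$$
\mathbb EM\le e^{CK}m^{4/5}. \tag{6}
$$

**Putting it all together.** For $1\le t<m$, apply Lemma A.1 with $\ell=\ell(t)$, and call the resulting quantities $U_t$ and $\bar\delta_t$. For $i\notin O_t$, (3) and (4) give

$$
Z_i\delta_i^p\le\phi(y_t(i),Z_i)\le\Psi(t)+p\eta\le M. \tag{7}
$$

It follows that $\sum_{i\notin O_t}\pi_i\delta_i^p\le KM/\ell(t)$. If $\ell(t)<t/2$, then (4) with $f=\mathbf 1$ gives $t\le2^pM$. The sum is always at most one, so in either case it is at most $2^pKM/t$. By Jensen's inequality,

$$
\mathbb E\bar\delta_t\le\frac2{m^2}+2\Big(\frac{K\,\mathbb EM}t\Big)^{1/p}. \tag{8}
$$

For $i\in U_t\setminus O_t$, (7) gives $y_t(i)\le Z_i\le2^pM$. So every draw in $U_t$ either has coverage at most $2^pM$, or lies in $O_t$ and has coverage at least one.

Lemma A.2 holds pathwise, so there are at most $\Gamma2^pM$ draws of the first kind. By (2), the expected number of the second kind is at most $\sum_tKm\,\mathbb E\pi(O_t)\le2K$. Since $U_t$ is $\mathcal F_t$-measurable, (6) yields

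$$
\frac1m\sum_{t=1}^{m-1}\mathbb E\,q_t(U_t)\le\min\big(1,e^{CK}m^{-1/5}\big)\le\big(e^{CK}m^{-1/5}\big)^{1/p}.
$$

Combine this with (6), (8) and $\frac1m\sum_{t=1}^m(m/t)^{1/p}\le2$. The term $t=0$ adds at most $1/m$. Since $12K\le p\le13K$,

$$
\Delta_m\le C\big(e^{CK}m^{-1/5}\big)^{1/p}\le Cm^{-1/(65K)} .
$$

Finally, the coupling of Section 2.3 gives $\mathbb E\|N_m/m-\pi\|_1\le2\Delta_m+\sqrt{n/m}$. This is summable along $m=\lceil(1+\epsilon)^j\rceil$ for each $\epsilon>0$, so $N_m/m\to\pi$ almost surely along that sequence. Each coordinate of $N_m$ is nondecreasing. Letting $\epsilon\downarrow0$ through the rationals gives convergence along all $m$. $\square$

### A.2 Proof of Theorem 2.4

Use the semi-inner product $\langle x,x'\rangle=x^\top Ax'$ and its seminorm, so that $\|\pi\|^2=c$. Project the counts onto $\pi$:

$$
\ell_t=\frac{\langle N_t,\pi\rangle}c=\frac1c\sum_{s\le t}h_{I_s},\qquad\xi_t=N_t-\ell_t\pi,\qquad V_t=\|\xi_t\|^2 .
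$$

At time $t$, write $y=y_t$, $Z=\ell_th$ and $U_t=\{i:y_i<Z_i/2\}$. Then $A\xi_t=y-Z$ and $\sum_i\pi_i(y_i-Z_i)=0$.

**The orthogonal part grows slowly.** For $t\ge1$,

$$
\sum_iq_t(i)(y_i-Z_i)=-\sum_iq_t(i)\frac{(y_i-Z_i)^2}{Z_i}. \tag{9}
$$

This is immediate if $q_t$ is supported on zeros of $y$. Otherwise $q_t(i)=\beta\pi_iZ_i/y_i$ with $\beta=a_t/\ell_t$, and (9) follows by subtracting $\beta\sum_i\pi_i(y_i-Z_i)=0$ from the left side.

Since $\ell_{t+1}$ minimizes $\|N_{t+1}-\ell\pi\|$,

$$
V_{t+1}\le\|\xi_t+e_{I_{t+1}}\|^2\le V_t+2(y-Z)_{I_{t+1}}+1 .
$$

On $U_t$ we have $(y_i-Z_i)^2/Z_i\ge y_i/2$. Also $V_1\le1$ and $U_0=\emptyset$. Using (9) and summing over time,

$$
\mathbb EV_t+\mathbb EY_t\le t,\qquad Y_t:=\sum_{s<t}y_s(I_{s+1})\mathbf 1\{I_{s+1}\in U_s\}. \tag{10}
$$

Let $L_t$ count the times $s<t$ with $I_{s+1}\in U_s$. Applying (1) to the count vector of these landmarks gives $L_t^2\le K(L_t+2Y_t)$. Therefore

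$$
\sum_{s<t}\mathbb E\,q_s(U_s)=\mathbb EL_t\le\sqrt{3Kt}. \tag{11}
$$

**The parallel part grows linearly.** We claim that

$$
\mathbb E[\ell_{t+1}-\ell_t\mid\mathcal F_t]\ge\tfrac12\big(1-q_t(U_t)\big).
$$

For $t=0$, the left side is $n^{-2}\sum_i1/\pi_i\ge1$. For $t\ge1$, the right side vanishes if $y$ has a zero entry. Otherwise $1-q_t(U_t)\le2\beta$, and Cauchy–Schwarz together with $\sum_i\pi_iy_i=c\ell_t$ gives

$$
\mathbb E[\ell_{t+1}-\ell_t\mid\mathcal F_t]=\frac{a_t}c\sum_i\frac{\pi_ih_i^2}{y_i}\ge\frac{a_t}c\cdot\frac{c^2}{c\ell_t}=\beta .
$$

This proves the claim.

Since $h_i=\langle e_i,\pi\rangle\le\sqrt c$, the increments of $\ell_t$ lie in $[0,\sqrt K]$. Its martingale part thus has variance at most $Kt/4$. With (11), this gives $\mathbb E(t/2-\ell_t)_+\le\frac32\sqrt{Kt}$. By Markov's inequality,

$$
\mathbb P(\ell_t<t/4)\le6\sqrt{K/t}. \tag{12}
$$

**Putting it all together.** For any vector $u$ with $|u_i|=\pi_i/h_i$, symmetry and the AM–GM inequality give

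$$
\|u\|^2\le\sum_{i,j}A_{ij}\frac{\pi_i\pi_j}{h_ih_j}\le\sum_{i,j}A_{ij}\frac{\pi_i\pi_j}{h_i^2}=\sum_i\frac{\pi_i}{h_i}\le K. \tag{13}
$$

Choose the signs of $u$ to match those of $A\xi_t$. In Lemma A.1 we then have

$$
\bar\delta\le\sum_i\pi_i\frac{|y_i-Z_i|}{Z_i}=\frac{\langle u,\xi_t\rangle}{\ell_t}\le\frac{\sqrt{KV_t}}{\ell_t}.
$$

Bound the total variation by one on the event in (12). Using (10) on its complement, for $t\ge1$,

$$
\mathbb E\,\mathrm{TV}(q_t,\pi)\le\mathbb E\,q_t(U_t)+(6+16)\sqrt{K/t}.
$$

By (11), $m\Delta_m\le1+\sqrt{3Km}+44\sqrt{Km}\le47\sqrt{Km}$. $\square$

### A.3 Proof of Theorem 2.5

Parts (a) and (b) reduce to the classical first-moment calculation for Friedman's urn (Freedman, 1965). For $0<\gamma\le1$, put $\lambda=(1-\gamma)/(1+\gamma)$. Bernoulli's inequality gives $\prod_{t=1}^{m-1}(1+\lambda/t)\ge m^\lambda$.

**Part (a).** Let $\gamma=2/k$ and

$$
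A=\begin{pmatrix}\gamma/2&1&1\\1/2&\gamma&\gamma\\1/2&\gamma&\gamma\end{pmatrix}.
$$

Every entry is at least $1/k$, so $K\le k$. Direct substitution gives $\pi=(\frac12,\frac14,\frac14)$.

Put $u=N_t(1)$, $v=N_t(2)+N_t(3)$ and $d_t=v-u$. For $t\ge1$, the sampling weights of $\{1\}$ and $\{2,3\}$ are $2/(\gamma u+v)$ and $2/(u+\gamma v)$. Hence

$$
\mathbb E[d_{t+1}\mid\mathcal F_t]=(1+\lambda/t)\,d_t .
$$

Since $\mathbb Ed_1=1/3$, we get $\mathbb Ed_m\ge m^\lambda/3$. Thus $\mathrm{TV}(\mathbb EN_m/m,\pi)\ge m^{\lambda-1}/6$, and $1-\lambda=4/(k+2)$. Convexity of total variation gives the inequality for $\Delta_m$.

**Part (b).** Let $\gamma=1/k$ and $A=\begin{pmatrix}\gamma&1\\1&\gamma\end{pmatrix}$. Then $K=k$ and $\pi$ is uniform. With $d_t=N_t(1)-N_t(2)$, we have $q_t(1)-q_t(2)=\lambda d_t/t$ for $t\ge1$.

Conditioning on the first draw gives $\mathbb E|d_t|\ge t^\lambda$. Hence $\mathbb E\,\mathrm{TV}(q_t,\pi)\ge\frac\lambda2m^{\lambda-1}$ for $1\le t<m$. The claim follows from $\lambda\ge1/3$ and $1-\lambda=2/(k+1)$.

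**Part (c).** Here $\pi$ is uniform. The first $k$ draws are distinct, and $\mathrm{TV}(q_t,\pi)=t/k$ for $t<k$. Thus $\Delta_m\ge k/(4m)$, which suffices when $m\le32k$.

Now let $m>32k$ and $m/2\le t<m$, and put $s=t/k\ge16$. For any $u,v>0$,

$$
|u-1/k|+|v-1/k|\ge\delta(u,v)/k,
$$

as one checks separately for $\max(u,v)\ge1/k$ and $\max(u,v)<1/k$. Since $q_t(i)\propto1/N_t(i)$, symmetry gives

$$
\mathbb E\,\mathrm{TV}(q_t,\pi)\ge\tfrac14\,\mathbb E\,\delta(N_t(1),N_t(2)).
$$

Let $N_t'$ count the independent uniform draws in a permutation-symmetric maximal coupling. Then $H=\sum_{i=1,2}|N_t(i)-N'_t(i)|$ has mean at most $4m\Delta_m/k$.

Put $W=N_t'(1)-N_t'(2)$. We have $\mathbb EW^2=2s$ and $\mathbb EW^4\le13s^2$, so Hölder's inequality gives $\mathbb E|W|\ge\frac34\sqrt s$. By Chebyshev's inequality, the event $G=\{N_t'(1),N_t'(2)\le2s\}$ fails with probability at most $2/s$. Cauchy–Schwarz then gives

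$$
\mathbb E|W|\mathbf 1_G\ge\tfrac34\sqrt s-2\ge\tfrac14\sqrt s .
$$

Moreover,

$$
\delta(N_t(1),N_t(2))\ge\frac{|W|\mathbf 1_G-H}{4s}.
$$

Indeed, the right side can be positive only if $G$ holds and $H\le2s$, and then both counts are at most $4s$. Consequently,

$$
\mathbb E\,\mathrm{TV}(q_t,\pi)\ge\tfrac1{64}\sqrt{k/m}-\tfrac12\Delta_m .
$$

There are between $m/3$ and $m/2$ such times $t$. Hence $\Delta_m\ge\frac1{192}\sqrt{k/m}-\frac14\Delta_m$, which proves the claim. $\square$

### A.4 Proof of Theorem 3.1

**Part (a).** Each step processes a constant number of vectors of length $n$. The error bounds follow from convexity of total variation and Theorem 2.4.

**Part (b).** We use Assouad's method. Let $r=\lceil k/(100\varepsilon)\rceil$, so that $2k\le r\le k/(50\varepsilon)$, and let $n=r^2+2k$.

Take one all-ones block of size $r^2$, together with $k$ blocks of size two. Each small block is independently the all-ones matrix or the identity, with equal probability. Relabel the points uniformly at random. Every resulting matrix is PSD and has $K\le2k+1$.

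By the square-root law of Section 4, the large block has unnormalized weight $r$, and each pair has weight $\sqrt2$ or $2$. Fix one pair and let $w$ be the total weight outside it. Then $w\ge2$ and $w+2\le2r$. The two possible $\pi$-masses of the pair differ by

$$
\frac{(2-\sqrt2)\,w}{(w+2)(w+\sqrt2)}\ge\frac1{6r}.
$$

A non-adaptive method with at most $r^2/4$ rows misses both rows of the pair with probability at least $1/2$. Condition on such a miss, on the labels, on the method's randomness and on the other pairs. The observed rows are then identical for the two states of this pair. The expected error in its mass is therefore at least $1/(12r)$.

Summing over the pairs, the expected total variation error is at least $k/(48r)>\varepsilon$. Since $r^2/4\ge(k/(200\varepsilon))^2$, the claim follows. $\square$

## Appendix B. Related Works

### B.1 Matrix Scaling

He (2026) bounds the number of full Sinkhorn passes in terms of a scaling radius and a spectral gap. Altschuler et al. (2018) scale a Nyström approximation whose entrywise error is below the smallest kernel value. Mensch and Peyré (2020) use independent sample streams and a contraction factor that tends to one as that value tends to zero. These methods treat the more general two-sided problem, and the first two can have much better dependence on the accuracy. Theorem 3.1 concerns the one-vector problem. It allows zero entries and requires no spectral gap.

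### B.2 Self-Repelling Processes

Inverse powers of accumulated visits also appear in adaptive biasing over a fixed partition (Fort et al., 2016). The principle that a positive semidefinite interaction selects a unique limit appears in the theory of self-interacting diffusions (Benaïm and Raimond, 2005). Slow urn convergence caused by an eigenvalue of the replacement matrix is classical (Freedman, 1965) and also appears in Kaur (2018). Theorem 2.3 shows that $K$ alone bounds this slowdown, from the first draw onward.

### B.3 Effective Numbers of Clusters

Sums of the form $\sum_ix_i/(Bx)_i$ are weighted Caro–Wei sums. They control regret in bandits with feedback graphs (Alon et al., 2017). For symmetric $A$, inequality (1) and the calculation in (13), applied to an arbitrary nonnegative vector, give

$$
K=\max_{x\ge0,\ x\ne0}\frac{\|x\|_1^2}{x^\top Ax}.
$$

This is the maximum diversity of Leinster and Meckes (2016). For the adjacency matrix of a graph with a loop at every vertex, it equals the independence number of the underlying graph (Motzkin and Straus, 1965).
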